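# Convergence of the Boolean Optimizer through Its Mean Iterate

Claude

*Autonomous unpublished manuscript*

## Abstract

The main guarantee of Boolean Logic Deep Learning (BOLD) is a non-convex convergence bound for an optimizer with weights in $\{\pm1\}^d$. The existing proofs follow a random auxiliary sequence and must estimate the rounding error made at every step. We give a shorter proof that follows the expectation of this sequence. The rounding errors then drop out, and what remains is controlled by the fact that a random Boolean vector has variance at most $d$. The proof gives the theorem for every step size and horizon with its stated constants. This includes the error floor $Ld\kappa/2$, where the earlier arguments justify only $2Ld\kappa$. It also gives a bound with floor $L^2d$ that needs no bound $\kappa$ on the accumulator.

## 1 Introduction

Binary networks are usually trained through real-valued copies of their weights. Nguyen, Ocampo, Askri, Leconte and Tran [1] remove these copies. Their BOLD framework computes a training signal by a calculus of Boolean variations, accumulates it, and flips a weight once its accumulator crosses a threshold. Their main theorem [1, Theorem 3.17], which first appeared in [2], bounds the average squared gradient along this process.

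The process has two sources of error. Thresholding postpones part of each update, and rounding sends the updated weights back to the Boolean cube. The first is handled by standard error-feedback theory. Both [1] and [2] identify the second as the main obstacle, and both devote a lemma and much of their final computation to it.

> **Summary:** The rounding error need not be estimated. It has mean zero, so it vanishes if we take expectations of the iterates *before* applying the loss to them.

**Contributions.**

- We prove the convergence theorem of [1] in three short steps, without auxiliary lemmas (Theorem 3.2, proved in §A.1).
- The same steps give an error floor that does not grow with the accumulator bound (Eq. 4).
- For completeness, we derive the other theorem of [1], the rules of Boolean variation, from a single identity (Theorem 3.4, proved in §A.2).

## 2 Does the Rounding Error Have to Be Estimated?

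Earlier work bears on our proof in three ways.

**① Error feedback.** Analyzing the weights minus the stored residual is a technique of Stich, Cordonnier and Jaggi [3] and Karimireddy et al. [4], in the spirit of perturbed iterate analysis [5]. We borrow this sequence. Our residual estimate is that of [4, Lemma 3], and our descent step has the usual form (see [6, Lemma 9]). We reprove both.

**② Quantized weights.** Li et al. [7] obtain error floors for convex losses. They treat stochastic rounding by bounding the error of each step. They treat BinaryConnect through its real-valued weights, which are updated with gradients taken at nearby quantized points. Our mean iterate plays the role of those weights, although the algorithm never stores it. Nikdan et al. [8] obtain a floor proportional to $L^2$ times the rounding variance. Their optimizer feeds the rounding error back into its momentum, so the error cancels along every trajectory. The Boolean optimizer has no such feedback.

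**③ The Boolean optimizer.** The two proofs we know, [2] and [1, §A.2], are essentially the same. They introduce the rounding error $h_t$, compute its coordinate variances from the flipping rule, and deduce $\mathbb E\|h_t\|^2\le\eta d\kappa$. They then separate it from the gradient noise by Young's inequality.

Both state the floor $Ld\kappa/2$, but the computation in [2] ends with $2Ld\kappa$. In [1], the term $\frac L2(1+\beta)\mathbb E\|h_t\|^2$ is replaced by $\frac L8(1+\beta)\eta d\kappa$, a gain of a factor four that the lemma does not supply. The later convergence analysis of Tran [9] concerns a different, sharpness-aware algorithm.

*Table 1: Proofs of the convergence theorem.*

| Proof | Auxiliary sequence | Rounding-error lemma | Auxiliary parameters | Floor justified |
|---|---|---|---|---|
| Leconte [2] | random | needed | three | $2Ld\kappa$ |
| Nguyen et al. [1] | random | needed | three | $2Ld\kappa$ |
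| This paper | deterministic | not needed | none | $Ld\kappa/2$, and also $L^2d$ |

**Summary.** Our contribution is to run the descent argument on the *expected* auxiliary sequence, so that the size of the cube replaces the analysis of rounding. We have not seen this done for the Boolean optimizer. The other ingredients are standard.

## 3 Proposed Analysis

### 3.1 Optimizer and Assumptions

We use the formulation for which the theorem is stated in [1, §A.2]. Fix a differentiable loss $f:\mathbb R^d\to\mathbb R$, a step size $\eta>0$, an initial point $w_0\in\{\pm1\}^d$, and $e_0=0$. Given the stochastic signal $g_t$, one iteration is

$$
m_t=e_t+\eta g_t,\qquad \Delta_t=Q_1(m_t,w_t),\qquad w_{t+1}=Q_0(w_t-\Delta_t),\qquad e_{t+1}=m_t-\Delta_t. \tag{1}
$$

The rounding $Q_0$, which may be random, takes values in $\{\pm1\}^d$. The $i$th coordinate of $Q_1(m,w)$ is $m_i$ if $w_im_i>1$ and $0$ if $w_im_i<1$. Any convention may be used when $w_im_i=1$.

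The assumptions are numbered as in [1]. Those involving $t$ hold for all $t\ge0$.

- **A.1 (Lower bound).** $f\ge f_*$ on $\mathbb R^d$.
- **A.2 (Smoothness).** $\nabla f$ is $L$-Lipschitz on $\mathbb R^d$.
- **A.3 (Signal).** $\mathbb E[g_t\mid w_t]=\nabla f(w_t)$ and $\mathbb E\|g_t\|^2\le\sigma^2$.
- **A.4 (Compression).** $\mathbb E\|m_t-\Delta_t\|^2\le\gamma\,\mathbb E\|m_t\|^2$, for a fixed $\gamma\in[0,1)$.
- **A.5 (Accumulator).** $\|m_t\|_\infty\le\eta\kappa$.
- **A.6 (Unbiased flipping).** $\mathbb E[w_{t+1}]=\mathbb E[w_t-\Delta_t]$.

*Remark 3.1.* These assumptions follow from those of [1]. There, A.5 is written for $a_t=m_t/\eta$, while A.3, A.4 and A.6 are imposed for every input in $\mathbb R^d$. We keep only their consequences along the run. This weakening matters: $Q_1$ sends small nonzero vectors to zero, and a Boolean $Q_0$ cannot be unbiased outside $[-1,1]^d$, so the global forms of A.4 and A.6 cannot hold literally. Example 3.3 shows that the forms above can be met.

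### 3.2 Convergence Analysis

The proof studies the deterministic *mean iterate*

$$
\boxed{\,y_t=\mathbb E[w_t-e_t].\,} \tag{2}
$$

It moves by $-\eta\,\mathbb E\nabla f(w_t)$ at each step, and it stays within a bounded mean-square distance of $w_t$. It therefore performs gradient descent with a bounded gradient error.

**Theorem 3.2.** *Assume A.1–A.6, and put*

$$
A^*=2(f(w_0)-f_*),\qquad B^*=2L\sigma^2,\qquad C^*=\frac{4L^2\sigma^2\gamma}{(1-\gamma)^2}.
$$

*Then, for every $T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w_t)\|^2\le\frac{A^*}{T\eta}+B^*\eta+C^*\eta^2+\frac{Ld\kappa}{2}. \tag{3}
$$

*Moreover,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w_t)\|^2\le\frac{A^*}{T\eta}+\frac{B^*}{2}\eta+C^*\eta^2+L^2d\min\{1,\eta\kappa\}. \tag{4}
$$

Eq. 3 is exactly the bound of [1, Theorem 3.17]. The proof, given in §A.1, uses A.5 and the form of $Q_1$ only to obtain the factor $\min\{1,\eta\kappa\}$. With last term $L^2d$, Eq. 4 therefore holds without A.5 and for any $Q_1$ satisfying the other assumptions.

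*Example 3.3.* Let $f(w)=\frac L2\|w\|^2$, $L\eta\le2$ and $Q_0=\operatorname{sign}$. Take $g_t=2\xi_tw_t/\eta$, where the $\xi_t\in\{0,1\}$ are independent with mean $L\eta/2$. By induction, $e_t=0$, $\Delta_t=m_t=2\xi_tw_t$, and $w_{t+1}=w_t-\Delta_t=\pm w_t$. All assumptions hold with $\sigma^2=2Ld/\eta$, $\gamma=0$ and $\kappa=2/\eta$.

The average squared gradient equals $L^2d$. As $T\to\infty$, the right side of Eq. 4 tends to $3L^2d$, while that of Eq. 3 tends to $4L^2d+Ld/\eta$.

### 3.3 Rules of Boolean Variation

Identify TRUE with $+1$ and FALSE with $-1$, and write $\mathbb B=\{\pm1\}$. Negation becomes a change of sign. The mixed-type $\mathbf{xnor}$ of [1] multiplies magnitudes and is positive exactly when the two signs agree, so it becomes the ordinary product.

Let $\mathbb N$ denote a numeric set such as $\mathbb Z$ or $\mathbb R$. Let $\mathbb D$ be a numeric set or a logic set ($\mathbb B$ or $\mathbb B\cup\{0\}$). The variation $\delta(a\to b)$ is $b-a$ on a numeric set and $\operatorname{sign}(b-a)\in\{0,\pm1\}$ on a logic set. In this notation, the variation of a function $\phi$ is defined in [1] by

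$$
\phi'(x)=\begin{cases}\delta(x\to-x)\;\delta(\phi(x)\to\phi(-x))&\text{if the domain is }\mathbb B,\\[2pt] \delta(\phi(x)\to\phi(x+1))&\text{if the domain is }\mathbb Z.\end{cases}
$$

**Theorem 3.4** ([1, Theorem 3.12]). *Let $x\in\mathbb B$.*

1. *If $\phi:\mathbb B\to\mathbb B$, then $(-\phi)'(x)=-\phi'(x)$.*
2. *If $\phi:\mathbb B\to\mathbb N$ and $\alpha\in\mathbb N$, then $(\alpha\phi)'(x)=\alpha\phi'(x)$.*
3. *If $\phi,\psi:\mathbb B\to\mathbb N$, then $(\phi+\psi)'(x)=\phi'(x)+\psi'(x)$.*
4. *If $\phi:\mathbb B\to\mathbb B$ and $\psi:\mathbb B\to\mathbb D$, then $(\psi\circ\phi)'(x)=\psi'(\phi(x))\,\phi'(x)$.*
5. *The formula in (4) also holds for $\phi:\mathbb B\to\mathbb Z$ and $\psi:\mathbb Z\to\mathbb D$, provided $|\phi'(x)|\le1$ and $\psi'(\phi(x))=\psi'(\phi(x)-1)$.*

The proof is in §A.2. The $\pm1$ encoding already appears in [1]. Tran [9, §4.2] notes that it turns the variation into the classical discrete derivative, and this is the identity we use.

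## 4 Conclusions

The convergence bound of BOLD reduces to inexact gradient descent for one deterministic sequence. Rounding enters only through its unbiasedness and the identity $\|w_t\|^2=d$. This shortens the proof, establishes the stated constant, and makes the accumulator bound optional.

**Limitations.** Like the theorem of [1], ours concerns the abstraction in Eq. 1. It does not cover the implemented optimizer's accumulator decay or its deterministic flips, which are biased in general. The floor $L^2d$ is also coarse. If $\nabla f(0)=0$, every vertex of the cube satisfies $\|\nabla f(w)\|^2\le L^2d$, so the bound does not distinguish good vertices from bad ones.

## Appendix A: Details of the Proofs

### A.1 Proof of Theorem 3.2

By A.3 and Jensen's inequality,

$$
\|\mathbb E\nabla f(w_t)\|^2\le\mathbb E\|\nabla f(w_t)\|^2\le\sigma^2. \tag{5}
$$

**Step 1: Motion of the mean iterate.** We have $y_0=w_0$. By Eq. 1, A.6 and A.3,

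$$
y_{t+1}=\mathbb E[w_t-\Delta_t]-\mathbb E[e_t+\eta g_t-\Delta_t]=y_t-\eta\,\mathbb E\nabla f(w_t). \tag{6}
$$

**Step 2: Distance to the weights.** Since $w_t-y_t=(w_t-\mathbb Ew_t)+\mathbb Ee_t$ and $\|w_t\|^2=d$,

$$
\mathbb E\|w_t-y_t\|^2=\big(d-\|\mathbb Ew_t\|^2\big)+\|\mathbb Ee_t\|^2 .
$$

The first term is at most $d$. It is zero if $\eta\kappa<1$, because then A.5 forces every $\Delta_t$ to vanish, and A.6 gives $\mathbb Ew_t=w_0$.

The second term is at most $r_t^2$, where $r_t=(\mathbb E\|e_t\|^2)^{1/2}$. By A.4, A.3 and the triangle inequality in mean square, $r_{t+1}\le\sqrt\gamma\,(r_t+\eta\sigma)$. As $r_0=0$, summing the geometric series gives $r_t\le\frac{\sqrt\gamma\,\eta\sigma}{1-\sqrt\gamma}\le\frac{2\sqrt\gamma\,\eta\sigma}{1-\gamma}$. Hence

$$
L^2\,\mathbb E\|w_t-y_t\|^2\le L^2d\min\{1,\eta\kappa\}+C^*\eta^2. \tag{7}
$$

**Step 3: Descent.** Integrating A.2 along a segment gives $f(y+v)\le f(y)+\langle\nabla f(y),v\rangle+\frac L2\|v\|^2$. Apply this to Eq. 6 and use Eq. 5:

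$$
\begin{aligned}
\frac2\eta\big(f(y_t)-f(y_{t+1})\big)+L\sigma^2\eta
&\ge 2\,\mathbb E\langle\nabla f(y_t),\nabla f(w_t)\rangle\\
&\ge\mathbb E\|\nabla f(w_t)\|^2-L^2\,\mathbb E\|w_t-y_t\|^2 .
\end{aligned}
$$

The second line uses $2\langle a,b\rangle\ge\|b\|^2-\|a-b\|^2$ and A.2. Now average over $0\le t<T$. The differences of $f$ sum to $f(w_0)-f(y_T)\le f(w_0)-f_*$ by A.1, so Eq. 7 yields Eq. 4.

If $L\eta\le\frac12$, the last term of Eq. 4 is at most $L^2d\eta\kappa\le Ld\kappa/2$, which gives Eq. 3. If $L\eta>\frac12$, then $\sigma^2\le B^*\eta$, and Eq. 3 follows directly from Eq. 5. ∎

### A.2 Proof of Theorem 3.4

The variation $\delta$ is antisymmetric, and $\delta(x\to-x)=-x$ on $\mathbb B$. So for any function $\phi$ on $\mathbb B$, with $a=\phi(-1)$ and $b=\phi(1)$,

$$
\phi'(x)=\delta(a\to b)\qquad\text{for both }x\in\mathbb B. \tag{8}
$$

This equals $b-a$ for numeric $\phi$ and $(b-a)/2$ for Boolean $\phi$, which proves (1)–(3).

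In (4) and (5), both sides vanish if $a=b$. Otherwise $a$ and $b$ are consecutive elements of $\mathbb B$ or $\mathbb Z$, and $\phi'(x)=\operatorname{sign}(b-a)$. With $c=\min\{a,b\}$, Eq. 8 and antisymmetry give

$$
(\psi\circ\phi)'(x)=\delta(\psi(a)\to\psi(b))=\psi'(c)\,\phi'(x).
$$

It remains to check that $\psi'(c)=\psi'(\phi(x))$. In (4), $\psi'$ is constant by Eq. 8. In (5), $c$ is $\phi(x)$ or $\phi(x)-1$, and $\psi'$ agrees at these points by hypothesis. ∎
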